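# Misalignment Helps: Aligned Views Are the Hardest Case of Multi-View ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Group studies in magnetoencephalography look for sources shared by subjects whose responses have different timings. Multi-View Independent Component Analysis with Delays and Dilations (MVICAD²) treats these timings as a nuisance. Yet in its simulations, unmixing improves as the delays and dilations grow. We ask whether this is a general law, and prove that it is. For arbitrary source distributions, two cohorts are at least as far apart in Kullback–Leibler and Hellinger divergence as their aligned counterparts are on average. For independent centered sources, the efficiency bound for unmixing is at most its average aligned value, even when the timings and the source distributions are unknown. Up to a factor of two, this bound follows a simple formula in which single-view information and timing diversity add. Finally, the MVICAD² loss attains the bound at low noise without knowing the source density, provided it uses the true noise level.

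## Introduction and related works

### Introduction

In multi-view ICA, each view (typically a subject) records its own noisy mixture of common sources. Heurtebise et al. (2025) let every source be delayed and dilated differently in every view. One would expect a good algorithm to undo these warps and, at best, recover the accuracy it has on aligned data. Their Figure 5 shows more: the error falls *below* its aligned value. They report this without explaining it.

**Is a misaligned cohort always easier to unmix than an aligned one, and by how much?**

There is a reason to think so. If all views are aligned, rotating the sources of every view by the same matrix preserves the agreement between views. This error can only be detected as in single-view ICA, however many subjects there are. Source-specific warps break that symmetry. However, they add unknown parameters, and we will see that they never improve the estimation of differences between subjects. The net effect is therefore not obvious.

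Section 1 shows that the net effect is favorable, both globally and at the level of asymptotic variances. Section 2 measures the gain and shows that the MVICAD² loss achieves it. Section 3 gives examples. All proofs are in the appendix.

### Related works

MVICA (Richard et al., 2020) is our aligned reference model. MVICAD (Heurtebise et al., 2023) and MVICAD² add warps to it. Their identifiability theorems rest on non-Gaussianity and do not address accuracy.

Diversity between datasets is a known source of identifiability. Richard et al. (2021) use noise levels, and Xu et al. (2026) use multiple domains. Harshman et al. (2003) argue that shifts strengthen the uniqueness of factor models. Our question is quantitative, and arises even when both models are identifiable.

Independent vector analysis (IVA) provides the closest variance calculations. Anderson et al. (2014) derive its Fisher information, allowing dependence across samples. In finite dimension and with known warps, our information matrices are instances of theirs. The orthogonality of unmixing scores to unknown source densities is due to Amari and Cardoso (1997). To our knowledge, the comparisons between warped and aligned cohorts are new.

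The closest relative of our global inequality is the concavity of mutual information in the signal-to-noise matrix of a Gaussian channel (Payaró and Palomar, 2009). It implies that two different Gaussian channels reveal more about a signal than repeated ones do on average, which can fail for other channels (Kireeva and Mourrat, 2024). Theorem 1 concerns information about the unknown channels themselves.

## 1 Method

**Notation.** Signals belong to $\mathcal H=L^2(\mathbb R)$, or to $\mathcal H=\mathbb R^d$ for sampled data. Adjoints are written $\top$. There are $m\ge2$ views, indexed by $i$, and $p$ sources, indexed by $j,k$. A bar denotes an average over views. We set $1/0=\infty$. For a singular positive semidefinite matrix $I$, the diagonal of $I^{-1}$ means the limit of that of $(I+\varepsilon\,\mathrm{Id})^{-1}$ as $\varepsilon\downarrow0$.

### 1.1 Model

We observe $n$ independent epochs of
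$$X^i=A^i(U^iS+\sigma N^i),\qquad i=1,\dots,m. \tag{1}$$
The sources $S\in\mathcal H^p$ have law $\mu$. The $N^i$ are standard Gaussian white noises, independent of each other and of $S$. The operator $U^i=\mathrm{diag}(U^i_1,\dots,U^i_p)$ warps each source. In continuous time,
$$(U^i_js)(t)=\sqrt{\rho^i_j}\;s\big(\rho^i_j(t-\tau^i_j)\big).$$
In $\mathbb R^d$, the $U^i_j$ may be any orthogonal matrices, such as cyclic shifts or orthogonal discretizations of these operators.

The factor $\sqrt\rho$ is absent from Heurtebise et al. (2025). We include it to make the comparison fair, since otherwise stretching a source would increase its energy.

Except in Section 2.3, the $A^i$ are orthogonal and $\sigma$ is known. In continuous time this loses nothing. Indeed, the empirical covariance of the coefficients of $X^i$ in an orthonormal basis converges to $\sigma^2A^iA^{i\top}$, so each view can be whitened, and $\sigma$ only fixes the unit of the sources. For sampled data, it amounts to whitening with a known noise covariance.

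Let $P_\theta$ be the law of one epoch, where $\theta=((A^i,U^i)_i,\mu)$. The **aligned cohort** $\theta[i]$ gives all $m$ views the parameters $(A^i,U^i)$ of view $i$, with independent noises. It is an MVICA model with sources $U^iS$. We write $\nu=\sigma^2/m$.

### 1.2 Global comparison

The first result assumes nothing about the sources. They may be dependent, Gaussian, non-stationary or deterministic. For positive weights $\alpha_1,\dots,\alpha_r$ summing to one, the Hellinger transform is
$$\mathsf H(\theta_1,\dots,\theta_r)=\int\prod_{l=1}^r(dP_{\theta_l})^{\alpha_l}.$$

**Theorem 1 (Aligned cohorts are the hardest to distinguish).** *For all $\theta_1,\dots,\theta_r$, which may differ in their mixing matrices, warps and source laws,*
$$\mathsf H(\theta_1,\dots,\theta_r)\le\prod_{i=1}^m\mathsf H(\theta_1[i],\dots,\theta_r[i])^{1/m}.$$
*In particular,*
$$D(P_\theta,P_{\theta'})\ge\frac1m\sum_{i=1}^mD(P_{\theta[i]},P_{\theta'[i]}) \tag{2}$$
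*when $D$ is the Kullback–Leibler divergence, the squared Hellinger distance, or a Rényi divergence of order in $(0,1)$.*

The proof is in Appendix A. For the cohorts on the right of (2), the average of the views is sufficient, and it is a single view with noise variance $\nu$. This gives the following consequence.

**Corollary 1.** *Let $\mathcal M$ be any set of triples $(A,U,\mu)$, and let $\ell$ be any loss, for instance a multiple of the squared Amari distance. The following are equivalent.*

1. *$D\ge\frac1m\sum_i\ell(A^i,A'^i)$ for all pairs of cohorts whose views belong to $\mathcal M$.*
2. *$D\ge\ell(A,A')$ for all pairs of single views in $\mathcal M$ with noise variance $\sigma^2/m$.*

The worst-case conditioning of multi-view ICA, with or without warps, is thus exactly that of one view with $m$ times less noise.

### 1.3 Efficiency bound

**Assumption 1.** *The sources $S_j$ are independent and centered, with $0<\mathbb E\|S_j\|^2<\infty$.*

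Fix two sources $j\ne k$, and rotate them by a small angle $e_i$ in view $i$. To first order, an error in $e_i$ is the leakage between these sources in that view. Let $I$ be the $m\times m$ Fisher information of $e$ for one epoch, and set
$$v=\frac1m\operatorname{tr}I^{-1}.$$

The realigned views $Y^i=(A^iU^i)^\top X^i$ are noisy copies of $S$. Let $\hat S=\mathbb E[S\mid\bar Y]$, and let $\Sigma_j$ and $M_j$ be the covariance operators of $S_j$ and $S_j-\hat S_j$. Define
$$V^i=U_j^{i\top}U_k^i,\qquad a=\sigma^{-2}\big(\mathbb E\|\hat S_j\|^2+\mathbb E\|\hat S_k\|^2\big)>0.$$
The operator $V^i$ is the relative warp of the two sources in view $i$. The quantities $a$, $\Sigma_j$ and $M_j$ do not depend on the warps.

Finally, let $J_i$ be the information on $e_i$ in view $i$ alone, at noise variance $\nu$. It collects everything that single-view ICA can exploit, such as non-Gaussianity and differences in spectra.

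**Theorem 2 (Aligned cohorts are the hardest to unmix).** *Under Assumption 1, the following hold.*

*(a) The information is $I=a\,\mathrm{Id}-G$, where $G$ is the Gram matrix*
$$G_{ii'}=\sigma^{-4}\operatorname{tr}\big(M_jV^i\Sigma_kV^{i'\top}+\Sigma_jV^iM_kV^{i'\top}\big).$$
*It remains the efficient information when the other angles, the warps and the source laws are unknown.*

*(b) If all views had the warps of view $i$, with their $m$ mixing matrices still unknown, then $v$ would equal*
$$v^{[i]}=\frac{m-1}{am}+\frac1{J_i}.$$

*(c) For all warps,*
$$v\le\frac{m-1}{am}+\frac1{\bar J}\le\frac1m\sum_{i=1}^mv^{[i]}. \tag{3}$$
*If the $J_i$ are equal, then $(I^{-1})_{ii}\le v^{[i]}$ for each view.*

*(d) If $\Sigma_j$ and $\Sigma_k$ are injective, the first inequality in (3) is an equality exactly when $V^i=\pm V^1$ for all $i$.*

The proof is in Appendix B. By (a), $v/n$ is the asymptotic bound on the mean squared leakage of regular estimators.

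Warps redistribute information. The diagonal entry $I_{ii}$ is the same as in $\theta[i]$. An aligned cohort has the largest possible information, $a$, in all directions with $\sum_ie_i=0$, and puts the whole deficit $\operatorname{tr}G$ on the common rotation. Warps spread this deficit over several directions.

## 2 Size of the gain and estimation

### 2.1 A formula accurate to a factor of two

Define the correlation matrix $C$ and the **timing diversity** $\Delta$ by
$$C_{ii'}=\frac{\mathbb E\langle V^i\hat S_k,V^{i'}\hat S_k\rangle+\mathbb E\langle V^{i\top}\hat S_j,V^{i'\top}\hat S_j\rangle}{\sigma^2a},\qquad\Delta=a\big(m-\lambda_{\max}(C)\big).$$
An aligned cohort has $\Delta=0$.

**Theorem 3 (The two kinds of information add).** *Under Assumption 1, let*
$$v^*=\frac{m-1}{am}+\frac1{\bar J+\Delta}.$$
*For all source laws, warps, noise levels and numbers of views,*
$$v^*\le v\le\frac1a+\frac1{\max(\bar J,\Delta)}\le2v^*.$$

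**Corollary 2.** *Under Assumption 1 and in continuous time, let $\mathcal E=\mathbb E\|S_j\|^2+\mathbb E\|S_k\|^2$.*

*(a) If the $V^i$ are not all equal, then $v=O(\sigma^2)$ as $\sigma\to0$.*

*(b) If the $V^i$ are drawn independently from any fixed law on delays and dilations other than a point mass, then $v\to\sigma^2/\mathcal E$ almost surely as $m\to\infty$.*

Both results are proved in Appendix C.

The value $\sigma^2/\mathcal E$ is the bound for an oracle that observes the sources. A large cohort reaches it with any amount of timing diversity. An aligned cohort instead satisfies $v^{[i]}\ge1/\sup_\nu J_i$. Whenever this supremum is finite, neither more subjects nor less noise can remove that floor. For two identically distributed Gaussian sources without warps, the floor is infinite.

### 2.2 The MVICAD² loss

Take $\mathcal H=\mathbb R^d$. For whitened data and without its two regularizers, the loss of Heurtebise et al. (2025) is the average over epochs of
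$$\frac1{2\sigma^2}\sum_i\|Y^i-\bar Y\|^2+f(\bar Y), \tag{4}$$
where $Y^i$ is now computed with the candidate parameters. We estimate the mixing matrices and the warps jointly. The warps of the first view are held at their true values and serve as the time reference.

**Assumption 2.** *Each $S_j$ has finite fourth moment and a density with finite Fisher information. The parametrization of the warps is a smooth immersion into the orthogonal group. For every pair of sources, some $V^i$ differs from $\pm V^1$.*

**Theorem 4 (The gain is attained).** *Under Assumptions 1 and 2, minimize (4) over a sufficiently small neighborhood of the true parameters.*

*(a) If $f$ is the negative log-density of $\bar Y$, the estimated angles are consistent and asymptotically normal, with covariance $I^{-1}/n$.*

*(b) Let $f$ instead be the sum over entries of any $C^2$ function whose first two derivatives are bounded uniformly in $\sigma$. For small $\sigma$, the estimated angles are consistent and asymptotically normal, with covariance $B_\sigma/n$, and $B_\sigma I\to\mathrm{Id}$ as $\sigma\to0$.*

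The proof is in Appendix D. Part (b) covers the smoothed logistic contrast of MVICAD², and also $f=0$.

The weight in (4) matters. Heurtebise et al. (2025) set $\sigma=1$ in the loss, following the robustness analysis of MVICA. Appendix D shows that a fixed weight generally restores an error floor as the true noise vanishes, while the bound is $O(\sigma^2)$. With warps, estimating the noise level can therefore improve efficiency by an unbounded factor.

### 2.3 Unknown mixing scales and non-Gaussian noise

Heurtebise et al. (2025) assume that the sources are i.i.d. over time. In that case the comparison needs no whitening, no Gaussian noise and no averaging over views.

Let $\mathcal H=\mathbb R^d$ and $X^i=A^iU^iZ^i$, with arbitrary invertible $A^i$. Assume that the vectors $z_j(t)=(Z^i_j(t))_i\in\mathbb R^m$ are centered, independent over $j$ and i.i.d. over $t$. Assume also that they have positive $C^1$ densities $q_j$, and that $\psi_j=-\nabla\log q_j$ satisfies
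$$\mathbb E\big[(1+\|z_j\|^2)(1+\|\psi_j(z_j)\|^2)\big]<\infty.$$
A shared source plus noise is one example.

**Theorem 5 (Every coefficient benefits).** *In this model, for every view $i$ and all $j\ne k$, the efficiency bound for the $(j,k)$ entry of $(A^i)^{-1}\hat A^i$ is at most its value without warps.*

The proof is in Appendix E.

## 3 Synthetic examples

**Delays.** Take i.i.d. logistic sources of unit variance in $\mathbb R^d$. Their Fisher information per sample is $\pi^2/9$. Without noise, the information on a rotation is $2d(\pi^2/9-1)<d/5$, and noise can only lower it. An aligned cohort therefore has $dv>5$ for all $m$ and $\sigma$.

Now apply cyclic integer delays whose differences $\tau^i_k-\tau^i_j$ are distinct modulo $d$. A nontrivial cyclic shift has zero trace, so $G$ is diagonal. Each view then has the same bound as if all the other mixing matrices were known. Comparing $\hat S$ with the best linear estimator gives $a\ge2d/(\sigma^2(1+\nu))$. Equation (6) below then yields
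$$dv\le\frac{\sigma^2(m+\sigma^2)}{2(m-1)}.$$
With five views, this is $0.75$ at $\sigma=1$ and less than $0.007$ at $\sigma=0.1$.

**Dilations.** Let a source be a stationary process restricted to $[0,T]$, with autocorrelation $\gamma$ vanishing at infinity. Its correlation with a warped copy is bounded in modulus by
$$\frac{\sqrt\rho}{T}\int_0^T\big|\gamma((\rho-1)t-\rho\tau)\big|\,dt.$$
This tends to zero as $T\to\infty$ whenever $\rho\ne1$. At low noise and on long epochs, distinct ratios $\rho^i_k/\rho^i_j$ therefore bring $C$ close to the identity, however close the ratios are. Delays do so only when their differences exceed the correlation time.

## 4 Discussion

Theorems 2 and 3 provide a mechanism for the improvement observed by Heurtebise et al. (2025). We do not claim to predict their curves numerically, because their simulated waveforms are not centered across epochs. Only Theorem 1 and its corollary apply to such sources.

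Theorem 4 is local, and does not guarantee that an optimizer finds the right basin. The variance comparisons are asymptotic in the number of epochs. We leave open whether they hold when the noise is non-Gaussian and the sources are also dependent over time.

## Conclusion

Aligned views are the least favorable case of multi-view ICA, both for distinguishing models and for estimating unmixing matrices. Timing diversity adds to the information available to single-view ICA. In large cohorts, it lowers the efficiency bound to that of an oracle that observes the sources.

# Appendix

## A Proof of the global comparison

We use Gaussian interpolation to second order, in the spirit of the correlation inequality of Hu (1997) for convex functions.

**Lemma.** *Let $\phi(x)=\sum_l\phi_l(x_l)$, where the $x_l$ are disjoint finite blocks of coordinates. Assume that each $\phi_l$ is smooth and convex, with bounded derivatives of orders one to four. Then*
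$$\Sigma\mapsto\log\mathbb E\,e^{\phi(\xi)},\qquad\xi\sim\mathcal N(0,\Sigma),$$
*is convex on the set of covariance matrices with prescribed diagonal blocks.*

*Proof.* Consider a segment $\Sigma_0+tB$ in this set, so that $B$ has zero diagonal blocks. Put $\mathcal D=\frac12\operatorname{tr}(B\nabla^2)$. Gaussian interpolation gives $\frac d{dt}\mathbb EF(\xi)=\mathbb E\,\mathcal DF(\xi)$ for smooth $F$ whose derivatives up to order two grow at most exponentially.

The Hessian $H=\nabla^2\phi\succeq0$ is block diagonal, so $\operatorname{tr}(BH)$ vanishes identically. Hence
$$\mathcal De^\phi=qe^\phi,\qquad q=\tfrac12\nabla\phi^\top B\nabla\phi.$$
With $w=B\nabla\phi$, we have $\nabla q=Hw$ and
$$\mathcal Dq=\tfrac12\operatorname{tr}(BHBH)+\tfrac12w^\top\nabla\operatorname{tr}(BH)=\tfrac12\|H^{1/2}BH^{1/2}\|_F^2.$$
The product rule gives
$$\mathcal D^2e^\phi=(q^2+w^\top Hw+\mathcal Dq)\,e^\phi\ge q^2e^\phi.$$
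By Cauchy–Schwarz, $h(t)=\mathbb Ee^{\phi(\xi)}$ satisfies $hh''\ge h'^2$. ∎

*Proof of Theorem 1.* Write $O^i_l=A^i_lU^i_l$ for the parameters of $\theta_l$. Suppose first that each $\mu_l$ has finitely many atoms $s_{lb}$, with weights $\pi_{lb}$. With respect to the law of pure noise, $P_{\theta_l}$ has density
$$p_l=\sum_b\pi_{lb}\exp\Big(\xi_{lb}-\frac{m\|s_{lb}\|^2}{2\sigma^2}\Big),\qquad\xi_{lb}=\sigma^{-2}\sum_i\langle X^i,O^i_ls_{lb}\rangle.$$
Under pure noise, $\xi$ is a centered Gaussian vector with covariance $\frac1m\sum_i\Sigma^{[i]}$, where
$$\Sigma^{[i]}_{lb,l'b'}=m\sigma^{-2}\langle O^i_ls_{lb},O^i_{l'}s_{l'b'}\rangle.$$
The matrix $\Sigma^{[i]}$ is precisely the covariance of $\xi$ for the cohorts $\theta_1[i],\dots,\theta_r[i]$. Its diagonal blocks do not depend on $i$, because $O^i_l$ is orthogonal.

Each $\phi_l=\alpha_l\log p_l$ is a positive multiple of a log-sum-exp function of $\xi_l$, so it satisfies the conditions of the lemma. Since $\mathsf H=\mathbb Ee^{\phi(\xi)}$, the lemma gives the inequality.

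For a general $\mu_l$, approximate $S$ almost surely by random elements with finitely many values. Gaussian shifts are continuous in total variation, so bounded convergence shows that all the laws involved converge in total variation. By Hölder's inequality, replacing $p_l$ with $\tilde p_l$ changes $\mathsf H$ by at most $\|p_l-\tilde p_l\|_1^{\alpha_l}$. The inequality therefore passes to the limit.

Taking logarithms with $r=2$ gives (2) for Rényi divergences. The Hellinger case follows from the inequality between geometric and arithmetic means. The Kullback–Leibler divergence is the increasing limit of the Rényi divergences as the order tends to one (van Erven and Harremoës, 2014), which gives the last case. ∎

## B Proof of the efficiency bound

**Scores.** After renaming the noises, $Y^i=S+\sigma N^i$. Rotating view $i$ by $e_i$ replaces $S$ in this expression with $\exp(e_iK^i)S$. Here $K^i$ is the skew operator with
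$$(K^is)_j=V^is_k,\qquad(K^is)_k=-V^{i\top}s_j,$$
and all other components zero.

Given $S$, this is a Gaussian shift model. Since $\mathbb E\|S\|^2<\infty$, dominated convergence shows that the model for $(S,X)$ is differentiable in quadratic mean, with score
$$\sigma^{-1}\langle N^i,K^iS\rangle=\sigma^{-1}\big(\langle N^i_j,V^iS_k\rangle-\langle N^i_k,V^{i\top}S_j\rangle\big). \tag{5}$$
Its variance is the oracle information $\mathcal E/\sigma^2$. Differentiability in quadratic mean passes to any statistic, whose score is the conditional expectation of the original one (Le Cam and Yang, 1988). In infinite dimension, all pairings with noise below are coordinate series that converge in mean square, since the $\Sigma_j$ have finite trace.

Write $\bar Y=S+\sqrt\nu\,\zeta$ with $\zeta=\sqrt m\,\bar N$, and let $\hat\zeta=\mathbb E[\zeta\mid\bar Y]$. The data are equivalent to $\bar Y$ and the residuals $N^i-\bar N$, and these residuals are independent of $(S,\zeta)$. The score for $X$ is therefore
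$$\ell_i=\sigma^{-1}\langle N^i-\bar N,K^i\hat S\rangle+\frac1m\chi(V^i),$$
where
$$\chi(V)=\nu^{-1/2}\big(\langle\hat\zeta_j,V\hat S_k\rangle-\langle\hat\zeta_k,V^\top\hat S_j\rangle\big).$$
Note that $\chi(V^i)$ is the score of view $i$ alone at noise variance $\nu$. The two terms of the score are uncorrelated, as conditioning on $\bar Y$ shows. Thus
$$I=a\Big(\mathrm{Id}-\frac Cm\Big)+\frac{\mathbf J}{m^2},\qquad\mathbf J_{ii'}=\mathbb E\,\chi(V^i)\chi(V^{i'}),\qquad\mathbf J_{ii}=J_i. \tag{6}$$

**Part (a).** Since $\zeta-\hat\zeta=-(S-\hat S)/\sqrt\nu$, the law of total covariance gives
$$\operatorname{Cov}(\hat\zeta_j)=\mathrm{Id}-\frac{M_j}\nu,\qquad\operatorname{Cov}(\hat\zeta_j,\hat S_j)=\frac{M_j}{\sqrt\nu},\qquad Q_j:=\operatorname{Cov}(\hat S_j)=\Sigma_j-M_j.$$
By independence of the two sources, for $V=\sum_ie_iV^i$,
$$\nu\,\mathbb E\chi(V)^2=\operatorname{tr}\big[(\mathrm{Id}-\tfrac{M_j}\nu)VQ_kV^\top\big]+\operatorname{tr}\big[(\mathrm{Id}-\tfrac{M_k}\nu)V^\top Q_jV\big]-\tfrac2\nu\operatorname{tr}\big[M_jVM_kV^\top\big].$$
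Collecting terms gives $\mathbf J=maC-m^2G$. With (6), this yields $I=a\,\mathrm{Id}-G$. Moreover,
$$\sigma^4e^\top Ge=\|M_j^{1/2}V\Sigma_k^{1/2}\|_F^2+\|\Sigma_j^{1/2}VM_k^{1/2}\|_F^2\ge0. \tag{7}$$

For the nuisance parameters, let $\mathbf Y_l=(Y^i_l)_i$ collect all the data on source $l$. These blocks are independent, and $\ell_i$ depends only on $(\mathbf Y_j,\mathbf Y_k)$. Each term of (5) pairs centered factors from two different sources, so $\mathbb E[\ell_i\mid\mathbf Y_l]=0$ for every $l$.

It follows that the scores of different pairs are orthogonal. Changing the law or the warps of source $l$ changes only the law of $\mathbf Y_l$. The corresponding score is a function of $\mathbf Y_l$, so it too is orthogonal to $\ell_i$. Hence $I$ is the efficient information.

**Parts (b) and (c).** Put $\Gamma=G/a$. By (6) and (7),
$$0\preceq\Gamma=\frac Cm-\frac{\mathbf J}{am^2},\qquad t:=\operatorname{tr}\Gamma=1-\frac{\bar J}{am}. \tag{8}$$
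In an aligned cohort, $\Gamma$ has eigenvalues $t,0,\dots,0$, which gives (b).

Part (c) is trivial if $\bar J=0$. Otherwise, each eigenvalue $\lambda$ of $\Gamma$ lies in $[0,t]$, so $(1-\lambda)^{-1}\le1+\lambda/(1-t)$, with equality exactly for $\lambda\in\{0,t\}$. Therefore
$$I^{-1}\preceq\frac1a\mathrm{Id}+\frac m{\bar J}\Gamma.$$
Taking the trace gives the first inequality in (3). The second is the convexity of $1/x$. If the $J_i$ are equal, then $\Gamma_{ii}=t/m$, and the diagonal entries give the bound for each view.

**Part (d).** The argument above gives equality exactly when $\Gamma$ has rank at most one. This also holds for $\bar J=0$, since then $t=1$ and $v$ is infinite exactly when $\Gamma$ has rank one.

The Gaussian likelihood is positive, so the posterior law of $S_j$ is equivalent to its prior. Thus $M_j$ is injective whenever $\Sigma_j$ is. By (7), $e^\top Ge=0$ then forces $V=0$. The rank of $\Gamma$ is therefore the dimension of the span of the $V^i$. As these operators are orthogonal, this dimension is one exactly when $V^i=\pm V^1$ for all $i$. ∎

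## C Proof of the formula for the gain

*Proof of Theorem 3.* Let $\lambda_1\ge\dots\ge\lambda_m\ge0$ be the eigenvalues of $\Gamma$. Since $\mathbf J\succeq0$ has trace $m\bar J$, (8) implies
$$\frac{\lambda_{\max}(C)}m-\frac{\bar J}{am}\le\lambda_1\le\min\Big(t,\frac{\lambda_{\max}(C)}m\Big).$$
Equivalently,
$$\max(\bar J,\Delta)\le am(1-\lambda_1)\le\bar J+\Delta. \tag{9}$$
If $\lambda_1=1$, all the quantities compared in the theorem are infinite. Otherwise,
$$am\,v=\frac1{1-\lambda_1}+(m-1)+\sum_{l\ge2}\frac{\lambda_l}{1-\lambda_l}.$$
Because $t\le1$, the last sum lies between $0$ and $(1-\lambda_1)/(1-\lambda_2)\le1$. Together with (9), this proves the first two inequalities. The third follows from $m\le2(m-1)$ and $\bar J+\Delta\le2\max(\bar J,\Delta)$. ∎

*Proof of Corollary 2.* In both limits, $\nu\to0$. Comparing $\hat S$ with finite-rank projections of $\bar Y$ shows that $\mathbb E\|\hat S-S\|^2\to0$. Thus $\sigma^2a\to\mathcal E$. Also, the entries of $C-C^0$ tend to zero uniformly, where $C^0$ is defined like $C$ with $S$ in place of $\hat S$.

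If $|C^0_{ii'}|=1$, then $V^iS_k=\pm V^{i'}S_k$ almost surely. Unless $V^i=V^{i'}$, the finite measure $S_k(u)^2du$ is then invariant under a nontrivial increasing affine map. Apart from at most one point, the line is covered by one or two infinite families of disjoint images of an interval under this map. The measure must therefore vanish, which contradicts Assumption 1. Hence $|C^0_{ii'}|<1$ whenever $V^i\ne V^{i'}$.

Now use
$$\frac{\lambda_{\max}(C)^2}{m^2}\le\frac1{m^2}\sum_{i,i'}C_{ii'}^2.$$
The right-hand side has a limit smaller than one. This is immediate in case (a), and follows from the strong law for bounded U-statistics in case (b). Eventually $\Delta\ge cm/\sigma^2$ for some $c>0$. Both claims now follow from
$$\frac{m-1}{am}\le v\le\frac1a+\frac1\Delta.\qquad∎$$

## D Proof of attainment

Let $\beta$ be local coordinates for all the angles and free warps, with the truth at $0$. The candidate realigned views are
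$$Y^i(\beta)=R^i(\beta)(S+\sigma N^i),$$
where $R^i$ is smooth and orthogonal, and $R^i(0)=\mathrm{Id}$. Let $\dot R^i$ be its derivative at $0$ in some direction. The diagonal blocks of $\dot R^i$ come from the warps, and its $(j,k)$ block is $-e_iV^i$.

For a random vector $Z$ with independent centered source components and invertible covariance, define the quadratic form
$$\Lambda_Z=\sum_i\mathbb E\big\|\big(\dot R^i-\overline{\dot R}\big)Z\big\|^2.$$
It splits into separate terms for the warps and for each pair of sources. It vanishes only if all the $\dot R^i$ are equal. Their diagonal blocks are then zero, as in view 1, and Assumption 2 forces all the $e_i$ to be zero. Since the warp parametrization is an immersion, $\Lambda_Z$ is positive definite.

This applies to $Z=S$, which has a density. It also applies to $Z=\hat S$, because $\operatorname{Cov}(\hat S_j,\bar Y_j)=\Sigma_j$ is invertible.

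We use the standard theorem for M-estimators (van der Vaart, 1998, Theorems 5.23 and 5.39). Suppose that a differentiable loss has a square-integrable Lipschitz constant, and that its mean has a nonsingular Hessian $H$ at its minimizer. Then a consistent empirical minimizer is asymptotically normal with covariance $H^{-1}FH^{-1}/n$, where $F$ is the covariance of the gradient. For a likelihood, differentiability in quadratic mean with nonsingular information may replace the condition on $H$, and the covariance is the inverse information divided by $n$. Below, consistency follows from the uniform law of large numbers on a small closed ball in which the population minimizer is unique.

**Part (a).** Here (4) is the exact negative log-likelihood, up to a constant. The score decomposition of Appendix B applies to any skew perturbation, and bounds the information below by $\sigma^{-2}\Lambda_{\hat S}$. The information is therefore nonsingular, and the truth is the unique population minimizer in a small ball.

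For the Lipschitz condition, two applications of Jensen's inequality give
$$e^{\|y-\hat S(y)\|^2/2\nu}\le\mathbb E\big[e^{\|y-S\|^2/2\nu}\mid\bar Y=y\big]=\Big(\int e^{-\|y-s\|^2/2\nu}d\mu(s)\Big)^{-1}\le e^{(\|y\|^2+\mathbb E\|S\|^2)/2\nu}.$$
So $\nabla f(y)=(y-\hat S(y))/\nu$ grows at most linearly. The Lipschitz constant in $\beta$ is then $O(1+\|X\|^2)$, which is square integrable. The information is block diagonal by Theorem 2(a), so the covariance for each pair is $I^{-1}/n$.

**Part (b).** Multiply (4) by $\sigma^2$ to obtain
$$\phi_\sigma(\beta)=\tfrac12\sum_i\|Y^i(\beta)-\bar Y(\beta)\|^2+\sigma^2f(\bar Y(\beta)).$$
Its Lipschitz constant is again $O(1+\|X\|^2)$. By rotation invariance of the noise,
$$\mathbb E\phi_\sigma=\mathbb E\phi_0+\text{constant}+\sigma^2\,\mathbb Ef(\bar Y(\beta)).$$
The first two derivatives of the last term are $O(\sigma^2)$. The function $\mathbb E\phi_0$ is minimal at $0$, with Hessian $\Lambda_S$. For small $\sigma$, the function $\mathbb E\phi_\sigma$ is thus strongly convex on a fixed ball. Its minimizer satisfies $\beta_\sigma=O(\sigma^2)$, and its Hessian there tends to $\Lambda_S$.

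When all angles are zero, whatever the warps, each derivative of $\phi_\sigma$ in an angle pairs a function of one source with the centered data of another. Its mean is zero. The minimizer over the warps alone is therefore a critical point, and equals $\beta_\sigma$. So the angles of $\beta_\sigma$ are exactly zero.

At $\beta_\sigma$, we have $Y^i-\bar Y=\sigma(N^i-\bar N)+O(\sigma^2)$ in $L^4$. Consequently, each directional derivative satisfies
$$\sigma^{-1}\dot\phi_\sigma(\beta_\sigma)\to\sum_i\langle N^i-\bar N,\dot R^iS\rangle\quad\text{in }L^2.$$
The limit has variance $\Lambda_S$, so $H^{-1}FH^{-1}=\sigma^2(\Lambda_S^{-1}+o(1))$. The block of $\Lambda_S$ for the pair $(j,k)$ is $\mathcal E(\mathrm{Id}-C^0/m)$.

It remains to compare this with $I$. The covariance of $\hat\zeta_j/\sqrt\nu$ is the Fisher information matrix of the density of $\bar Y_j$, which is at most that of $S_j$. Hence $\mathbf J$ stays bounded as $\sigma\to0$, and (6) gives $\sigma^2I\to\mathcal E(\mathrm{Id}-C^0/m)$. This proves $B_\sigma I\to\mathrm{Id}$. ∎

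**Fixed weight.** Suppose that the warps are known, that $f$ is fixed, and that $\sigma$ is replaced by $1$ in (4). As the true noise vanishes, the derivative in $e_i$ at the truth tends in $L^2$ to $-\langle\nabla f(S),K^iS\rangle/m$, while $H$ stays bounded. Whenever $H$ is invertible, $\operatorname{tr}(H^{-1}FH^{-1})\ge\operatorname{tr}F/\|H\|^2$. The asymptotic covariance thus stays away from zero, unless all these limits vanish almost surely.

## E Proof of the entrywise comparison

Write $\psi^i_j\in\mathbb R^d$ for the sequence over time of the $i$-th coordinates of $\psi_j(z_j(t))$. The scores of the relative coefficients $(j,k)$ and $(k,j)$ in view $i$ are
$$\langle\psi^i_j,V^iZ^i_k\rangle\qquad\text{and}\qquad\langle\psi^i_k,V^{i\top}Z^i_j\rangle.$$
Integration by parts gives $\mathbb E\psi_j=0$ and $\mathbb E\psi_jz_j^\top=\mathrm{Id}$. As in Appendix B, these scores are orthogonal to those of the other pairs. They are also orthogonal to all functions of a single source, which include the scores for scales, warps and densities.

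Let $F_j=\operatorname{Cov}(\psi_j)$, $R_j=\operatorname{Cov}(z_j)$ and $O_{ii'}=\operatorname{tr}(V^iV^{i'\top})/d$. With $\circ$ the entrywise product, independence over time gives the $2m\times2m$ efficient information
$$\mathcal I=d\begin{pmatrix}F_j\circ R_k\circ O&\mathrm{Id}\\ \mathrm{Id}&F_k\circ R_j\circ O\end{pmatrix}=\mathcal I_0\circ\tilde O,\qquad\tilde O=\begin{pmatrix}O&O\\O&O\end{pmatrix},$$
where $\mathcal I_0$ is the information without warps. The matrix $\tilde O$ is positive semidefinite with unit diagonal.

The last step is a case of the inequality of Choi (1974). Suppose that $\mathcal I_0$ is invertible. The Schur product theorem gives
$$0\preceq\begin{pmatrix}\mathcal I_0&\mathrm{Id}\\ \mathrm{Id}&\mathcal I_0^{-1}\end{pmatrix}\circ\begin{pmatrix}\tilde O&\tilde O\\ \tilde O&\tilde O\end{pmatrix}=\begin{pmatrix}\mathcal I&\mathrm{Id}\\ \mathrm{Id}&\mathcal I_0^{-1}\circ\tilde O\end{pmatrix}.$$
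Hence $\mathcal I$ is invertible and $\mathcal I^{-1}\preceq\mathcal I_0^{-1}\circ\tilde O$. Comparing diagonal entries proves the theorem. If $\mathcal I_0$ is singular, apply the same argument to $\mathcal I_0+\varepsilon\,\mathrm{Id}$ and let $\varepsilon\downarrow0$. ∎
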